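\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Demand Side Management without Coordination:\\
Lower Bounds on the Synchronization Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacquot, Beaude, Gaubert and Oudjane (2017) observed in simulations that game theoretic billing avoids the load synchronization caused by Peak/Offpeak contracts. We ask how much of this advantage a better contract could recover in the worst case, if a bill may be any function of the consumer's own load. We consider large populations and a production cost that is the same in each of $H$ periods. Under general scheduling constraints, we prove that a quadratic tariff has the smallest price of anarchy among all uncoordinated rules, for every convex cost. For the cost $\ell^2$, the optimal value is $(H+4+\sqrt{H^2+8H})/8$. This is $6.96$ for $H=24$, against at most $1.5$ for hourly proportional billing. When each consumer has one appliance with a time window and constant power bounds, the best price of anarchy of tariffs that are additive over periods tends to $3+2\sqrt2\simeq5.83$ as $H$ grows, and that of arbitrary uncoordinated rules is at least $5.19$ in the limit. We give such bounds for every cost $\ell^\alpha$, $\alpha>1$. For the same consumers, the best ratio to the optimal peak load that an uncoordinated rule can guarantee is $\log_2H+O(1)$.
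\end{abstract}

\section{Introduction}

Demand Side Management (DSM) uses prices to move flexible consumption, such as the charging of electric vehicles, away from expensive hours. Automatic schedulers that receive the same prices tend to choose the same hours, and so they can create a new peak. This is known as the synchronization effect.

The effect is well documented by simulation; see \cite{zadoks,hein} for recent studies. Two kinds of remedies have been proposed. One can make the tariff nonlinear in the consumer's own load, for instance with block rates \cite{ibr}. One can also make each bill depend on the load of the others, as in the daily proportional (DP) billing of \cite{mohsenian} and the hourly proportional (HP) billing of \cite{baharlouei}. The consumers then play a game, and their schedulers must exchange messages to find an equilibrium.

We work in the framework of Jacquot \textit{et al.}\ \cite{jacquot17}, further studied in \cite{jacquot19}. These authors bound the price of anarchy of HP. They also compare DP and HP numerically with two non-game theoretic contracts, a flat price and a Peak/Offpeak price, which lose between $12\%$ and $19\%$ on their data. Both contracts are linear, and neither was optimized. Their comparison therefore leaves open whether the game is needed, or whether a well designed nonlinear, personalized or randomized contract could offer a similar guarantee.

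We make two contributions to this question, for large populations and a cost that is identical across periods. First, under the general constraints of \cite{jacquot17}, we find an optimal uncoordinated mechanism for every convex cost. For quadratic costs we compute its price of anarchy, which is about $H/4$ for $H$ periods (Theorem~\ref{th:general}). Second, we treat consumers with a single time window and constant power bounds. For power costs and $H\to\infty$, we find the optimal constant for tariffs that are additive over periods (Theorem~\ref{th:sep}) and a lower bound for all uncoordinated rules (Theorem~\ref{th:all}). In the quadratic case the two constants are $5.83$ and $5.19$, and we do not close this gap. For the peak load, our bounds for all rules match up to an additive constant (Theorem~\ref{th:peak}).

The closest earlier results come from the theory of algorithms. Optimization without communication was studied in \cite{py} and in oblivious routing. The worst instance for Theorem~\ref{th:general} resembles the directed network of \cite{azar}, and ratios are expressed as operator norms in \cite{englert}. Spreading each demand evenly over its window is the Average Rate heuristic of Yao, Demers and Shenker \cite{yds}. For the cost $\ell^\alpha$, they placed its ratio between $\alpha^\alpha$ and $2^{\alpha-1}\alpha^\alpha$, that is, between $4$ and $8$ for $\alpha=2$. The upper bound is nearly tight for large $\alpha$ \cite{bbcp}. We obtain the exact ratio along the way, from a maximal inequality of Grafakos and Montgomery-Smith \cite{gms}; inequalities of this kind were already used for speed scaling in \cite{bkp}. Our lower bounds concern whole classes of mechanisms. The earlier bounds that we know to cover all deterministic uncoordinated rules with windows are those for online algorithms: $e^{\alpha-1}/\alpha$ for the cost \cite{bckp}, which is $1.36$ for $\alpha=2$, and $e$ for the peak \cite{bkp}.

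Section~\ref{sec:model} describes the model. Section~\ref{sec:measure} defines the mechanisms and their efficiency. Sections~\ref{sec:general} and~\ref{sec:windows} deal with general constraints and with time windows, and Section~\ref{sec:peak} with the peak load. Section~\ref{sec:compare} compares the results with DP and HP and discusses the nonflexible load.

\section{Consumption Model}
\label{sec:model}

A provider serves $N$ consumers over the periods $\cH=\{1,\dots,H\}$. For $v\in\R^H$ and $S\subset\cH$, we write $v(S)=\sum_{h\in S}v^h$. We denote by $\one_S$ the indicator vector of $S$, and we set $u_S=\one_S/|S|$.

\subsection{Scheduling constraints}

As in \cite{jacquot17}, each appliance $a$ of consumer $n$ has a schedule $x_{na}$ subject to
\begin{equation}
\label{eq:cons}
\sum_{h\in\cH}x_{na}^h=E_{na},\qquad
\underline{x}_{na}^h\le x_{na}^h\le\overline{x}_{na}^h\quad(h\in\cH),
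\end{equation}
where the bounds are nonnegative and the constraints are feasible. The load of $n$ is $\ell_n=\sum_ax_{na}$, and the aggregate load is $\ell=\sum_n\ell_n$. An \emph{instance} specifies these data for all consumers. Some consumers may have no demand, but the total demand is positive.

A \emph{window} is a nonempty set of consecutive periods. In a \emph{window instance}, each consumer has one appliance, whose two bounds are constant on a window and zero outside it. An electric vehicle with an arrival time, a departure time and a maximal charging power is the typical case.

Our lower bounds use only the simplest constraints. A consumer with the \emph{job} $(S,E)$ must distribute the energy $E$ over the set $S$, with bounds $0$ and $E$ on $S$.

\subsection{System costs}

The social cost of an aggregate load is
\[
\SC(\ell)=\sum_{h\in\cH}C(\ell^h),
\]
where $C:\R_+\to\R_+$ is convex and increasing, with $C(0)=0$. Its minimum over the feasible loads of an instance is $\SC^*$. For the power cost $C(\ell)=\ell^\alpha$ with $\alpha>1$, we have $\SC(\ell)=\|\ell\|_\alpha^\alpha$. Costs that vary with the period are considered in Section~\ref{sec:compare}.

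\section{Measuring Efficiency without Coordination}
\label{sec:measure}

\subsection{Tariffs, rules and the Price of Anarchy}

\begin{definition} \emph{Tariff.}
A tariff gives each consumer $n$ a lower semicontinuous bill $b_n:\R_+^H\to\R$, which is a function of $\ell_n$ alone. It may depend on $N$, $H$ and $C$, but not on the instance. It is \emph{separable} if $b_n(\ell_n)=\sum_hb_n^h(\ell_n^h)$. At an equilibrium, each consumer minimizes her bill under \eqref{eq:cons}.
\end{definition}

Flat prices, Peak/Offpeak prices and hourly block rates are separable tariffs. We do not require bills to be convex or to add up to the social cost.

\begin{definition} \emph{Uncoordinated rule.}
An uncoordinated rule gives each consumer a feasible load, possibly random, whose distribution depends on the instance only through her own constraints. It may depend on her identity, and the random choices of different consumers may be correlated.
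\end{definition}

A tariff becomes such a rule once each consumer fixes a way of breaking ties. The randomized response to Peak/Offpeak prices simulated in \cite{jacquot17} is of the same nature.

\begin{definition} \emph{Price of Anarchy.}
On a class of instances, the $\PoA$ of a tariff is the supremum of $\SC(\ell)/\SC^*$ over the instances and their equilibria. The $\PoA$ of a rule is the supremum of $\Ex[\SC(\ell)]/\SC^*$ over the instances.
\end{definition}

A lower bound for rules thus applies to all tariffs, even with favorable tie-breaking.

\subsection{Large populations}

Consider window instances with the cost $\ell^\alpha$. The infimum of the $\PoA$ over all rules is nondecreasing in $N$, since consumers may have no demand. Let $\rho_\alpha(H)$ be its limit as $N\to\infty$. Let $\sigma_\alpha(H)\ge\rho_\alpha(H)$ be the same limit for separable tariffs. We define $\rho_\infty(H)$ and $\sigma_\infty(H)$ likewise, with the peak $\|\ell\|_\infty$ in place of $\SC(\ell)$.

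A \emph{demand} is a nonnegative vector $\mu=(\mu_I)$ indexed by the windows. For $1<\alpha\le\infty$, let $\opt(\mu)$ be the least norm $\|\ell\|_\alpha$ of an aggregate load that serves the jobs $(I,\mu_I)$. This function is positively homogeneous, and $|\opt(\mu)-\opt(\mu')|\le\sum_I|\mu_I-\mu'_I|$. The next lemma removes identities, randomness and the dependence on the energy.

\begin{lemma}
\label{lem:large}
Let $1<\alpha\le\infty$, and read $K^\alpha$ as $K$ if $\alpha=\infty$.

(i) If $K^\alpha>\rho_\alpha(H)$, there are probability vectors $f_I$, each supported on its window $I$, such that for every demand $\mu$,
\begin{equation}
\label{eq:linear}
\Big\|\sum_I\mu_If_I\Big\|_\alpha\le K\,\opt(\mu).
\end{equation}

(ii) If $K^\alpha>\sigma_\alpha(H)$, there is a probability vector $w$ on $\cH$ such that \eqref{eq:linear} holds with $f_I^h=w^h\one_I^h/w(I)$, for every demand supported on windows with $w(I)>0$.
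\end{lemma}

\begin{IEEEproof}
Suppose that for every $N$ we are given points $F_{N,1},\dots,F_{N,N}$ of a fixed compact set. Then there is a point $F$ such that, for each neighborhood of $F$, the number of indices $n$ with $F_{N,n}$ in this neighborhood is unbounded in $N$. Otherwise a finite subcover would give a bound on $N$.

(i) For each $N$, choose a rule with $\PoA\le K^\alpha$. Let $F_{N,n}$ be the list of the expected loads of consumer $n$ for the jobs $(I,1)$, and let $F=(f_I)$ be as above. Let $\mu$ have integer entries. For a suitable $N$, give the job $(I,1)$ to $\mu_I$ consumers for each $I$, all of them with $F_{N,n}$ close to $F$. Give no demand to the others. By Jensen's inequality, $\|\Ex\ell\|_\alpha\le K\opt(\mu)$. Shrinking the neighborhood gives \eqref{eq:linear}. Homogeneity and continuity extend it to all demands.

(ii) For each $N$, choose a separable tariff with $\PoA\le K^\alpha$. Let $F_{N,n}$ be a cheapest load of consumer $n$ for the job $(\cH,1)$. Its restriction to $I$ is a cheapest load for the job $(I,F_{N,n}(I))$. Indeed, by separability, a cheaper one could be substituted into $F_{N,n}$. Take $w=F$. Given integers $m_I\ge0$, give these jobs to $m_I$ consumers for each $I$, all with $F_{N,n}$ close to $w$. The restrictions form an equilibrium. In the limit we get \eqref{eq:linear} for $\mu_I=m_Iw(I)$, and we conclude as in (i).
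\end{IEEEproof}

\section{Quadratic Tariff: Optimality under General Constraints}
\label{sec:general}

\subsection{Quadratic Tariff (QT): definition}

The quadratic tariff charges
\[
b_n^{\mathrm{QT}}(\ell_n)=\sum_{h\in\cH}(\ell_n^h)^2 .
\]
Each consumer has a unique cheapest load, which is the flattest one that her constraints allow.

\subsection{Properties}

\begin{theorem}
\label{th:general}
Let $N\ge H$, and consider all instances of the form \eqref{eq:cons}, with the same cost $C$ in each period. No uncoordinated rule has a smaller $\PoA$ than QT. For $C(\ell)=\ell^2$, the $\PoA$ of QT equals
\[
R_H=\frac{H+4+\sqrt{H^2+8H}}{8}.
\]
\end{theorem}

In the worst instance, one period is available to everybody, and $H-1$ consumers each have one further period of their own. None of them can tell which of her two periods is the shared one.

\begin{IEEEproof}
Define
\begin{equation}
\label{eq:gamma}
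\Gamma=\sup\frac{\SC\big(\sum_hy^hu_{S_h}\big)}{\SC(y)},
\end{equation}
where $y\ge0$ is nonzero and each $S_h\subset\cH$ contains $h$.

\emph{Step 1: every rule has $\PoA\ge\Gamma$.}
Fix $y$ and $(S_h)$. Draw a uniform permutation $\pi$ of $\cH$, and give consumer $h\le H$ the job $(\pi S_h,y^h)$. She could be served in period $\pi(h)$, so $\SC^*\le\SC(y)$. Conditionally on the set $\pi S_h$, the restriction of $\pi$ to $S_h$ is a uniform bijection onto this set. Hence, after relabeling the periods by $\pi^{-1}$, her expected load is $y^hu_{S_h}$. Since $\SC$ is symmetric and convex, the expected cost is at least the numerator of \eqref{eq:gamma}. The same then holds for at least one $\pi$.

\emph{Step 2: QT has $\PoA\le\Gamma$.}
We use the level sets of a minimum norm point, as in \cite{fujishige}. Let $\ell_n$ be the load chosen by $n$, and let $y_n$ be her load in a social optimum. Let $v_1>\dots>v_k$ be the positive values of $\ell_n$, with $v_{k+1}=0$, and let $T_j=\{h:\ell_n^h\ge v_j\}$. Then
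\[
\ell_n=\sum_{j=1}^k\lambda_ju_{T_j},\qquad\lambda_j=(v_j-v_{j+1})|T_j|.
\]
No appliance of $n$ can move energy from $T_j$ to its complement, since a small move would lower her bill. So each appliance is either at its lower bounds throughout $T_j$, or at its upper bounds throughout the complement. In both cases it uses the least possible energy in $T_j$. Therefore
\[
y_n(T_j)\ge\ell_n(T_j)\ge\lambda_1+\dots+\lambda_j .
\]
We can thus remove from $y_n$, for $j=1,\dots,k$ in turn, a nonnegative vector of mass $\lambda_j$ supported on $T_j$. These vectors exhaust $y_n$, because $y_n$ and $\ell_n$ have the same mass. In other words, $\ell_n$ is obtained by cutting each $y_n^h$ into pieces and spreading each piece evenly over a set that contains $h$. Summing over $n$, we see that $\ell$ is a convex combination of vectors $\sum_hy^hu_{S_h}$ with $h\in S_h$ and $y=\sum_ny_n$. By convexity, $\SC(\ell)\le\Gamma\,\SC^*$.

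\emph{Step 3: $\Gamma=R_H$ for $C(\ell)=\ell^2$.}
The matrix with columns $u_{S_h}$ has the same Euclidean operator norm as its transpose. Hence $\Gamma$ is the supremum of $\|Gp\|_2^2/\|p\|_2^2$ over nonzero $p\ge0$, where
\[
(Gp)_h=\max_{S\ni h}\ p(S)/|S| .
\]
The number $R=R_H\ge1$ solves $4R^2-(H+4)R+1=0$. With $\kappa=R/(4R-1)>1/4$, this reads $R=1+(H-1)\kappa$. Maximizing a concave quadratic in $t$ shows that
\begin{equation}
\label{eq:quad}
(A+t)^2/4\le\kappa A^2+Rt^2,
\end{equation}
with equality at $t=A/(4R-1)$. For $p=(1,t,\dots,t)$ and $t=1/(4R-1)$, the sets $\{1,h\}$ give
\[
\|Gp\|_2^2\ge1+(H-1)(\kappa+Rt^2)=R\|p\|_2^2 .
\]

Conversely, let $\max_hp_h=1$. Put $T=\{h:p_h\ge1/2\}$, $r=|T|-1$ and $A=(\sum_{h\in T}p_h^2)^{1/2}$. If $h\notin T$, then $(Gp)_h\ge1/2>p_h$. So a maximizing set consists of $h$ and of $k\ge1$ elements of $T$. By the Cauchy--Schwarz inequality,
\begin{equation}
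\label{eq:outside}
(Gp)_h\le\frac{\sqrt k\,A+p_h}{k+1}\le\frac{A+p_h}{2}.
\end{equation}
Next we claim that
\begin{equation}
\label{eq:inside}
\sum_{h\in T}(Gp)_h^2\le(1+r/4)A^2 .
\end{equation}
This is clear if $r=0$. Otherwise, let $s\in[1/2,1]$ be the second largest entry of $p$. The left side is at most $1+r(1+s)^2/4$, and $A^2\ge1+s^2+(r-1)/4$. So the right side minus the left side is at least
\[
(s-r/4)^2+(3r-4)/16 .
\]
This is nonnegative for $r\ge2$, and also for $r=1$ because $s\ge1/2$. Combining \eqref{eq:quad}--\eqref{eq:inside} with $\kappa>1/4$, we get
\[
\|Gp\|_2^2\le\big(1+(H-1)\kappa\big)A^2+R\sum_{h\notin T}p_h^2=R\|p\|_2^2 .
\]
\end{IEEEproof}

\section{Time Windows: a Constant Loss}
\label{sec:windows}

The permutations used above do not preserve windows. On window instances with power costs, the loss stays bounded as $H$ grows.

\subsection{Separable tariffs: the optimal constant}

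For $1<\alpha<\infty$, define
\begin{equation}
\label{eq:K}
K_\alpha=\alpha\max_{0\le g\le1}\frac{1+g}{1+g^\alpha}.
\end{equation}
For example, $K_2=1+\sqrt2$ and $K_3=4$.

\begin{theorem}
\label{th:sep}
On window instances with the cost $\ell^\alpha$, QT has $\PoA\le K_\alpha^\alpha$ for all $N$ and $H$. No separable tariff has a better guarantee for all $N$ and $H$:
\[
\lim_{H\to\infty}\sigma_\alpha(H)=K_\alpha^\alpha .
\]
This limit is $3+2\sqrt2$ for $\alpha=2$, and $64$ for $\alpha=3$.
\end{theorem}

The upper bound rests on the following result.

\begin{lemma}[Grafakos and Montgomery-Smith \cite{gms}]
\label{lem:gms}
For a function $p$ on $\R$, let $Mp(t)$ be the supremum of the averages of $|p|$ over the intervals that contain $t$. For $1<q<\infty$, the norm of $M$ on $L^q(\R)$ is the unique positive root of $(q-1)X^q-qX^{q-1}-1$.
\end{lemma}

For $q=\alpha/(\alpha-1)$, this root is $K_\alpha$. Indeed, a maximizer $g$ in \eqref{eq:K} lies in $(0,1)$, so $1+g^\alpha=\alpha g^{\alpha-1}(1+g)$. Hence $K_\alpha=g^{1-\alpha}$, $K_\alpha^{q-1}=1/g$ and $K_\alpha^q=g^{-\alpha}$, and the equation follows by substitution.

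\begin{IEEEproof}[Proof of Theorem~\ref{th:sep}]
\emph{Step 1: upper bound.}
Let consumer $n$ have the window $I$ and the energy $E$. Her feasible set is invariant under the permutations of $I$. So under QT she chooses the even load $\ell_n=Eu_I$. Let $y_n$ be her load in a social optimum, and let $y=\sum_ny_n$. For a vector $p\ge0$, let $\bar p_t$ be the largest average of $p$ over a window that contains $t$. Then
\[
\langle\ell_n,p\rangle=\sum_{t\in I}y_n^t\,\frac{p(I)}{|I|}\le\langle y_n,\bar p\rangle .
\]
Lemma~\ref{lem:gms}, applied to a step function, gives $\|\bar p\|_q\le K_\alpha\|p\|_q$. By H\"older's inequality, $\langle\ell,p\rangle\le K_\alpha\|y\|_\alpha\|p\|_q$ for all $p\ge0$. Thus $\|\ell\|_\alpha\le K_\alpha\|y\|_\alpha$.

\emph{Step 2: a bad demand for even loads.}
Let $g$ be a maximizer in \eqref{eq:K} and $\gamma=g^\alpha$. Label the periods $-k,\dots,k$. For each $t=1,\dots,k$, take two jobs of energy $t^{-1/\alpha}$, one on the window $\{-\lfloor\gamma t\rfloor,\dots,t\}$ and one on its mirror image. Serving them in the periods $t$ and $-t$ costs at most $2(1+\ln k)$. If instead they are spread evenly, the load in each of the periods $\pm s$, for $s\ge1$, is at least
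\[
\sum_{s\le t\le k}\frac{t^{-1/\alpha}}{(1+\gamma)t+1}
+\sum_{s/\gamma\le t\le k}\frac{t^{-1/\alpha}}{(1+\gamma)t+1}.
\]
Compare the sums with integrals. For each $\varepsilon>0$ there is a constant $D$, independent of $k$, such that for $D\le s\le k/D$ this load is at least
\[
(1-\varepsilon)\,\alpha\,\frac{1+\gamma^{1/\alpha}}{1+\gamma}\,s^{-1/\alpha}
=(1-\varepsilon)K_\alpha s^{-1/\alpha}.
\]
The cost is then at least $2(1-\varepsilon)^\alpha K_\alpha^\alpha(\ln k-O(1))$. So, for each $K'<K_\alpha$, there are an integer $m$ and a nonzero demand $\mu$ on $m$ periods with
\begin{equation}
\label{eq:even}
\Big\|\sum_I\mu_Iu_I\Big\|_\alpha\ge K'\opt(\mu).
\end{equation}

\emph{Step 3: an efficient separable tariff is nearly even somewhere.}
Suppose that $\sigma_\alpha(H)<K^\alpha$ for infinitely many $H$, where $K<K_\alpha$. Fix $K'\in(K,K_\alpha)$, then $m$ and $\mu$ as in \eqref{eq:even}, and $\eta>0$ with $(1-\eta)K'>K$.

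For each of these $H$, take $w$ from Lemma~\ref{lem:large}(ii). Let $\varphi_H$ be the probability density on $[0,1]$ that equals $Hw^h$ on $(\frac{h-1}H,\frac hH]$. For the single job $(\cH,1)$, inequality \eqref{eq:linear} reads $\|w\|_\alpha\le KH^{1/\alpha-1}$, that is, $\|\varphi_H\|_{L^\alpha}\le K$. So a subsequence of $(\varphi_H)$ converges weakly in $L^\alpha$ to a probability density $\varphi$.

Let $\tau\in(0,1)$ be a Lebesgue point of $\varphi$ with $\varphi(\tau)>0$. For small $r>0$, the $m$ intervals $[\tau+(j-1)r,\tau+jr]$ have positive $\varphi$-masses, whose pairwise ratios exceed $1-\eta$. In $\cH$, take $m$ consecutive blocks of $B=\lfloor rH\rfloor$ periods, starting after period $\lfloor\tau H\rfloor$. Their $w$-masses converge to these $\varphi$-masses along the subsequence. Here the rounding of the endpoints is negligible, by H\"older's inequality and the bound on $\|\varphi_H\|_{L^\alpha}$. So for some $H$, the blocks have positive $w$-masses whose pairwise ratios exceed $1-\eta$.

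Now transfer $\mu$ to $\cH$, replacing period $j$ by block $j$. Under the vectors $f_I$ of Lemma~\ref{lem:large}(ii), block $j$ receives at least $1-\eta$ times the $j$th entry of $\sum_I\mu_Iu_I$. By convexity within each block, the aggregate load has norm at least $(1-\eta)B^{1/\alpha-1}K'\opt(\mu)$. Spreading an optimal schedule for $\mu$ evenly within each block gives a feasible load of norm $B^{1/\alpha-1}\opt(\mu)$. Thus \eqref{eq:linear} yields $(1-\eta)K'\le K$, a contradiction.
\end{IEEEproof}

Steps 1 and 2 also apply in continuous time. They show that the competitive ratio of the Average Rate heuristic \cite{yds,bbcp} is exactly $K_\alpha^\alpha$. The demand in Step 2 is the dual form of the extremal function $|t|^{-1/q}$ of \cite{gms}.

\subsection{Arbitrary rules: a lower bound}

A general rule can use an unrelated load shape on every window, so Step 3 does not apply to it. Put $\beta=1/(2\alpha)$ and
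\[
J=\int_1^2\frac{ds}{s(s-1)^{\beta}},\qquad
L_\alpha=\frac{\pi}{2J\sin\pi\beta}.
\]

\begin{theorem}
\label{th:all}
On window instances with the cost $\ell^\alpha$, $1<\alpha<\infty$, we have $\liminf_{H\to\infty}\rho_\alpha(H)\ge L_\alpha^\alpha$. In particular,
\[
\liminf_{H\to\infty}\rho_2(H)\ge\Big(\frac{\pi}{\pi-2\ln(1+\sqrt2)}\Big)^2>5.19 .
\]
\end{theorem}

For quadratic costs and long horizons, no rule can therefore improve the guarantee of QT by more than $11\%$.

The idea is to concentrate the demand around a period $z$ that the consumers do not know. We choose the windows so that, on average over $z$, all periods of a long window are about equally expensive. The following formula makes this possible. It describes the classical Riesz equilibrium measure of a segment \cite{landkof}.

\begin{lemma}
\label{lem:riesz}
For $0<\beta<1/2$ and every $\tau\in[0,1]$,
\[
\int_0^1\big(v(1-v)\big)^{-\beta}|v-\tau|^{2\beta-1}\,dv=\frac{\pi}{\sin\pi\beta}.
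\]
\end{lemma}

\begin{IEEEproof}
For $\tau\in\{0,1\}$ this is a Beta integral. Otherwise, the function $F(\zeta)=\zeta^{-\beta}(\zeta-1)^{-\beta}(\zeta-\tau)^{2\beta-1}$, with principal branches, extends holomorphically to $\mathbb{C}\setminus[0,1]$, and $\zeta F(\zeta)\to1$ at infinity. On the upper side of the segment, $\operatorname{Im}F=-|F|\sin\pi\beta$ on both sides of $\tau$. The values on the lower side are the conjugates. Shrinking a large circle onto the segment gives $2\pi i=2i\sin(\pi\beta)\int_0^1|F|$.
\end{IEEEproof}

We next describe the demands, which will also serve for the peak load. Fix weights $e(d,m)\ge0$ for $1\le d\le m\le2d-1$, and a period $z$. For each $t\in\cH$, put $d=|t-z|+1$. For each $m=d,\dots,2d-1$, consider the set of $m$ consecutive integers that contains $z$ and has $t$ as an endpoint. If it lies in $\cH$, add the energy $e(d,m)$ to this window. The resulting demand $\mu^z$ has two properties.

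\begin{itemize}
\item[(a)] It can be served with a load at most $\sum_{m=d}^{2d-1}e(d,m)$ in each period $t$, where $d=|t-z|+1$. It suffices to serve each amount at its endpoint $t$.
\item[(b)] If $z$ is the $i$th period of a window $I$ of length $m$, then $\mu_I^z\ge e(d,m)$ with $d=\max(i,m+1-i)$. To see this, take for $t$ an endpoint of $I$ farthest from $z$.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{th:all}]
Let $K^\alpha>\rho_\alpha(H)$, and take $(f_I)$ from Lemma~\ref{lem:large}(i). Choose
\[
e(d,m)=\frac{d^{-1/\alpha}}{J}\int_{m/d}^{(m+1)/d}\frac{ds}{s(s-1)^\beta}.
\]
These weights sum over $m$ to $d^{-1/\alpha}$. With $\Lambda=2(1+\ln H)$, property (a) gives $\opt(\mu^z)\le\Lambda^{1/\alpha}$. The vector $p^z_h=(|h-z|+1)^{2\beta-1}$ satisfies $\|p^z\|_q\le\Lambda^{1/q}$, where $q=\alpha/(\alpha-1)$. Apply \eqref{eq:linear} and H\"older's inequality for each $z$, and sum over $z$:
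\begin{equation}
\label{eq:average}
\sum_I\sum_{h\in I}f_I^h\sum_{z\in I}\mu_I^z\,p_h^z\le KH\Lambda .
\end{equation}

The integrand in $e(d,m)$ is decreasing, so it is at least its value at $(m+1)/d$. This gives
\[
e(d,m)\ge\frac{\big(d(m+1-d)\big)^{-\beta}}{J(m+1)} .
\]
Let $h$ be the $j$th period of a window $I$ of length $m$. By (b), the innermost sum in \eqref{eq:average} is at least $Q_m(j)/(J(m+1))$, where
\[
Q_m(j)=\sum_{i=1}^m\big(i(m+1-i)\big)^{-\beta}\big(|i-j|+1\big)^{2\beta-1}.
\]
Let $Q_m=\min_jQ_m(j)$, attained at $j_m$. Consider any subsequence along which $j_m/(m+1)$ has a limit $\tau$. Then $Q_m$ is the integral of the step function that equals $m+1$ times the $i$th term on $(\frac{i-1}{m+1},\frac i{m+1}]$. These functions converge almost everywhere to the integrand of Lemma~\ref{lem:riesz}. By Fatou's lemma, $\liminf_mQ_m\ge\pi/\sin\pi\beta$.

There are $H-m+1$ windows of length $m$, and each $f_I$ has mass one. So \eqref{eq:average} gives
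\[
KH\Lambda\ge\sum_{m=1}^H\frac{(H-m+1)\,Q_m}{J(m+1)}
\ge\Big(\frac{\pi}{J\sin\pi\beta}-o(1)\Big)H\ln H .
\]
Hence $K\ge L_\alpha-o(1)$, with an error term that depends only on $H$ and $\alpha$. For $\alpha=2$, the substitution $s=1+v^4$ gives
\[
J=\int_0^1\frac{4v^2\,dv}{1+v^4}=\frac{\pi-2\ln(1+\sqrt2)}{\sqrt2},
\]
and the stated value follows.
\end{IEEEproof}

\section{Peak Load: a Logarithmic Loss}
\label{sec:peak}

The height of the peak is the most direct measure of synchronization. For this criterion we can determine the optimum over all rules up to an additive constant.

\subsection{Harmonic rule: definition}

For $m\ge1$, let
\[
Z_m=\sum_{i=1}^m\frac1{\max(i,m+1-i)}
=2\sum_{j=1}^{2\lceil m/2\rceil}\frac{(-1)^{j+1}}j .
\]
The sequence $(Z_m)$ is nondecreasing, with $Z_1=1$ and $0\le2\ln2-Z_m\le2/m$.

Consider an appliance whose window has length $m$. The harmonic rule first serves its constant lower bound. Let $E$ be the remaining energy and $P$ the remaining upper bound. If $P<2E/m$, the rule spreads $E$ evenly. Otherwise it places
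\[
\frac{E}{Z_m\max(i,m+1-i)}
\]
in the $i$th period of the window. This amount is at most $2E/m$, so the load is feasible.

\subsection{Properties}

\begin{theorem}
\label{th:peak}
On window instances, the best peak ratio of an uncoordinated rule satisfies
\[
\log_2\frac He\le\frac{\log_2\big((H+1)!\big)}{H}\le\rho_\infty(H)\le\log_2H+O(1),
\]
and the harmonic rule achieves the upper bound. For separable tariffs, $\sigma_\infty(H)=(2+o(1))\ln H$.
\end{theorem}

Since $\log_2H\simeq1.44\ln H$, general rules do strictly better than separable tariffs on the peak when $H$ is large.

\begin{IEEEproof}
\emph{Lower bound for rules.}
Let $K>\rho_\infty(H)$, and take $(f_I)$ from Lemma~\ref{lem:large}(i). Use the demands $\mu^z$ with $e(d,m)=\log_2\frac{m+1}m$. These weights sum to one over $m=d,\dots,2d-1$, so $\opt(\mu^z)\le1$ by (a). By \eqref{eq:linear}, the load created by $\mu^z$ in period $z$ is at most $K$. Summing over $z$ and using (b), we obtain
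\begin{align*}
KH&\ge\sum_I\sum_{z\in I}\mu_I^zf_I^z
\ge\sum_{m=1}^H(H-m+1)\log_2\frac{m+1}m\\
&=\log_2\big((H+1)!\big).
\end{align*}
The first inequality of the theorem follows from $H!\ge(H/e)^H$.

\emph{Upper bound for rules.}
Put $\omega(d)=1/(dZ_d)$. We claim that the harmonic load $\ell_n$ and any feasible load $y_n$ of the same consumer satisfy
\begin{equation}
\label{eq:dominate}
\ell_n^h\le\sum_t\omega(|t-h|+1)\,y_n^t\qquad(h\in\cH).
\end{equation}
Since $\omega(1)=1$, we may subtract the lower bound from both loads. We may also assume that $h$ is the $i$th period of the window $I$, of length $m$.

Suppose that $P\ge2E/m$. Every $t\in I$ satisfies $|t-h|+1\le\max(i,m+1-i)\le m$. So each weight in \eqref{eq:dominate} with $t\in I$ is at least $1/(Z_m\max(i,m+1-i))$, which proves the claim.

Suppose that $P<2E/m$. List the periods of $I$ as $t_1,\dots,t_m$ by increasing distance to $h$. Then $|t_j-h|+1\le j$, so the right side of \eqref{eq:dominate} is at least $Z_m^{-1}\sum_jy_n^{t_j}/j$. The entries of $y_n$ add up to $E$ and are at most $2E/m$. Under these two conditions, the sum is smallest when the last $\lfloor m/2\rfloor$ entries equal $2E/m$ and, for odd $m$, the middle one equals $E/m$. Its value is then $Z_mE/m$. Since $\ell_n^h=E/m$, the claim follows.

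Now sum \eqref{eq:dominate} over the consumers, with $(y_n)$ a schedule of minimal peak. The peak ratio is at most $2\sum_{d\le H}\omega(d)$. This is $\log_2H+O(1)$, because $\omega(d)=1/(2d\ln2)+O(d^{-2})$.

\emph{Separable tariffs.}
Even loads satisfy \eqref{eq:dominate} with $1/d$ in place of $\omega(d)$. So QT gives $\sigma_\infty(H)\le2(1+\ln H)$.

Conversely, let $K=\sigma_\infty(H)+1=O(\ln H)$, and take $w$ from Lemma~\ref{lem:large}(ii). The job $(\cH,1)$ shows that $w^h\le K/H$ for all $h$. Put $\delta(h)=\min(h,H+1-h)$, and let $z$ maximize $w^h\delta(h)$. The periods with $\delta(h)\le H/(4K)$ have total mass at most $1/2$, so some other period has mass at least $1/(2H)$. Hence $w^z\delta(z)\ge1/(8K)$, and $\delta(z)\ge H/(8K^2)$.

Fix $\eta\in(0,1)$. If $|t-z|\le\eta\delta(z)$, then $t\in\cH$ and $\delta(t)\ge(1-\eta)\delta(z)$, so $w^t\le w^z/(1-\eta)$. For each such $t$, take a job of energy one on the window with endpoints $z$ and $t$. Serving each job at its $t$ gives a peak of one. By \eqref{eq:linear} in period $z$,
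\[
K\ge\sum_{|t-z|\le\eta\delta(z)}\frac{1-\eta}{|t-z|+1}\ge(1-\eta)(2-o(1))\ln H .
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\section{Comparison with Game Theoretic Billing}
\label{sec:compare}

\subsection{Uniform quadratic costs}

Table~\ref{tab} gathers the guarantees for $C(\ell)=\ell^2$. The equilibria of DP are optimal \cite{mohsenian}. The $\PoA$ of HP is at most $7/4$ by \cite[Thm.~2]{jacquot17}, and at most $3/2$ by the general bound for affine prices \cite{cominetti,roughgarden}. A linear tariff has $\PoA$ equal to $H$. Indeed, a job $(\cH,E)$ may be placed in a single cheapest period, and every load of total energy $E$ costs between $E^2/H$ and $E^2$.

\begin{table}[!t]
\centering
\caption{Worst-case price of anarchy for $C(\ell)=\ell^2$ and large $N$.}
\label{tab}
\begin{tabular}{|l||c|c|}
\hline
 & General constraints & Windows\\
Mechanism & $H=24$ & $H\to\infty$\\
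\hline\hline
DP & $1$ & $1$\\
HP & $\le1.5$ & $\le1.5$\\
Best uncoordinated rule & $6.96$ & in $[5.19,\,5.83]$\\
Best separable tariff & $6.96$ & $5.83$\\
Any linear tariff & $24$ & unbounded\\
\hline
\end{tabular}
\end{table}

Under general constraints, HP has a better guarantee than every uncoordinated rule as soon as $N\ge H\ge3$, since $R_3>1.59$. The constants in the last column are limits, and they should not be read as values for a day of 24 periods. The peak bound is explicit for each horizon, and gives $\rho_\infty(24)>3.48$.

\subsection{Nonflexible load}

In the simulations of \cite{jacquot17}, the nonflexible load adds a linear term that depends on the period. Up to a common factor, the costs become
\begin{equation}
\label{eq:nonflex}
C_h(\ell)=a_1^h\ell+\ell^2,\qquad a_1^h\ge0 .
\end{equation}
The quadratic lower bounds of Theorems~\ref{th:general}--\ref{th:all} remain valid for any fixed coefficients, even if the mechanism depends on them. It suffices to multiply $y$ in Step 1 of Theorem~\ref{th:general}, and the numbers of consumers in Lemma~\ref{lem:large}, by a large factor. The linear terms are then negligible.

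The upper bounds do need uniform costs. Without them, complete synchronization can be unavoidable.

\begin{proposition}
For the costs \eqref{eq:nonflex}, the linear tariff with prices $a_1^h$ has $\PoA\le H$. If $a_1^1=0$ and $a_1^h=1$ for $h\ge2$, the infimum of the $\PoA$ over all uncoordinated rules tends to $H$ as $N\to\infty$, even when all consumers have jobs of the form $(\cH,E)$.
\end{proposition}

\begin{IEEEproof}
The linear tariff minimizes the linear part of the cost, and the quadratic parts of two feasible loads differ by a factor at most $H$.

For the lower bound, take $N>H^2$, $\varepsilon=N^{-1/2}$, and a rule with $\PoA\le H$. If a single consumer has the job $(\cH,\varepsilon)$ and the others have no demand, then $\SC^*\le\varepsilon^2$. So her expected energy outside period $1$ is at most $H\varepsilon^2$. Now give this job to all $N$ consumers. The expected load in period $1$ is at least $\sqrt N-H$, so the expected cost is at least $(\sqrt N-H)^2$. Even loads cost at most $\sqrt N+N/H$. The ratio tends to $H$.
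\end{IEEEproof}

\section{Conclusion}

In the worst case, the advantage of game theoretic billing observed in \cite{jacquot17} cannot be removed by redesigning the reference contracts. With uniform costs and large populations, a quadratic tariff is the best uncoordinated mechanism under general constraints. On window instances with power costs, it is asymptotically the best separable tariff. For quadratic costs, its guarantee in both settings remains far above that of hourly billing. These statements concern worst-case populations, and a provider who can forecast the consumers' constraints may do much better.

One constant is left undetermined. For quadratic costs, time windows and long horizons, we have only shown that the best price of anarchy of an arbitrary uncoordinated rule lies between $5.19$ and $3+2\sqrt2$.

\end{document}
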